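# Optimal Split-Free Value Certificates for Outcome Weighted Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An individualized treatment rule looks better on its training sample than it really is. Finite-sample certificates for such a rule subtract an upper bound on this optimism, of order $\sqrt{H/n}$ for a class of complexity $H$. Ishikawa and Tamano (2026) asked whether the resulting over-correction can be removed without losing one-sided validity. We determine how far this is possible. Our certificate reverses the sign of the scores of a few patients and records how much the optimal empirical objective drops. It is distribution-free, and it applies to the general Bayes posterior and the empirical welfare maximizer fitted to the entire sample. For every distribution, its slack averaged over sample sizes between $N$ and $2N$ is of order at most

$$
\frac{H^{1/6}\log^{1/3}(1/\delta)}{\sqrt N},
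$$

up to a remainder of smaller order in $N$. We prove that no valid certificate for these learners improves this rate. We also prove that the averaging is necessary, since at a prescribed sample size every certificate can be forced to lose order $\sqrt{H/n}$.

## 1 Introduction

### 1.1 Background

Outcome weighted learning and empirical welfare maximization select an individualized treatment rule (ITR) by optimizing an estimate of its value (Zhao et al., 2012; Kitagawa and Tetenov, 2018; Athey and Wager, 2021). Their regret is well understood. A regret bound, however, does not say how good the selected rule is, and a decision to deploy it needs a lower confidence bound on its value. The in-sample value is biased upward by the selection, an effect known as the winner's curse.

There are two standard remedies. One withholds a test set, and then certifies a rule other than the one fitted to all the data. The other subtracts a complexity penalty. The PROWL method of Ishikawa and Tamano (2026) takes the second route. It replaces an uncertain reward by a conservative one, learns the policy and nuisance parameters without sample splitting, and certifies the resulting posterior by a PAC-Bayes bound. The penalty bounds the optimism without estimating it, so the certificate can be loose by as much as the bias it is meant to remove. Ishikawa and Tamano leave the removal of this over-correction, with validity preserved, as an open problem.

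We answer this question with a *reversal certificate*. Our results are as follows.

(i) The certificate is valid in finite samples for every prior and all posteriors simultaneously. It also covers deterministic rules, including the empirical welfare maximizer over a VC class.

(ii) Its bias correction is exact up to a short step along the learning curve and a second-order remainder.

(iii) Its average slack grows as $H^{1/6}$ in the complexity, where penalties grow as $H^{1/2}$.

(iv) This dependence on the complexity, the sample size and the confidence level is optimal.

### 1.2 Related Work

Our work concerns two lines of research: valid bounds for a selected rule, and estimation of its optimism.

PAC-Bayes bounds (Maurer, 2004; Catoni, 2007; Sakhi et al., 2023) apply to the full-sample posterior. Catoni's localization reduces their penalty by tilting the prior with the unknown risk, and we use the same tilt. Foong et al. (2021) compare these bounds with test-set bounds. Andrews et al. (2024) and Zrnic and Fithian (2024, 2025) give intervals for the winner among several candidates, by conditioning or by correcting only for plausible competitors. Sequential methods evaluate averages of rules or require stability conditions (Luedtke and van der Laan, 2016; Jia et al., 2024). To our knowledge, no valid bound for the full-sample rule was known to have slack $o(\sqrt{H/n})$ over general classes, even at typical sample sizes.

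On the estimation side, Ito et al. (2018) and Gupta et al. (2024) estimate optimism by a finite difference of an optimal value under added noise. That idea is theirs, and our statistic is a distribution-free relative of it. They study point estimation under Gaussian or structural assumptions. Fitting to flipped or random labels appears in the error bounds of Bartlett et al. (2002) and Garg et al. (2021). Our proofs use Lindeberg comparisons for soft maxima (Chatterjee, 2006; Carmona and Hu, 2006), and the lower bound uses sparse mixtures of the kind studied by Donoho and Jin (2004).

### 1.3 Organization of the Article

Section 2 defines the model and the learners. Section 3 presents the certificate and its upper and lower bounds, and Section 4 discusses their scope. Appendix A states three auxiliary lemmas. All proofs are in Appendix B.

## 2 Preliminaries

### 2.1 Problem Setup

The data $Z_i=(X_i,A_i,R_i)$, $i\le n$, are i.i.d., with covariates $X$, treatment $A\in\{-1,1\}$ and proxy reward $R\in[0,1]$. The target reward $R^*\in[0,1]$ is latent, and $V^*(d)$ is its mean under an ITR $d$. The letters $C,c$ denote positive absolute constants.

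**Assumption 1 (Identification).** Consistency and conditional ignorability hold for both rewards. The propensity $\pi(a\mid x)$ is known and is at least $\varepsilon\in(0,1/2]$.

### 2.2 Reward Uncertainty

**Assumption 2 (Reward certificate).** A known function $U$ with values in $[0,1]$ satisfies $R^*\ge R-U(X,A,R)$ almost surely.

Put $\underline R=(R-U)_+$ and let $V_{\underline R}(d)$ be the value of $d$ for this reward. Then $V^*(d)\ge V_{\underline R}(d)$. The data can never exclude $R^*=\underline R$, so we measure the tightness of a certificate against $V_{\underline R}$.

### 2.3 Policy Class

A parameter $\theta\in\Theta$ specifies a rule $d_\theta$ and nuisance functions $\nu_{a,\theta}$ with values in $[0,1]$, all jointly measurable. Its score is

$$
\Gamma_\theta(Z)=\nu_{d_\theta(X),\theta}(X)+\frac{\mathbf 1\{A=d_\theta(X)\}}{\pi(A\mid X)}\{\underline R-\nu_{A,\theta}(X)\}.
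$$

This score has mean $\mu(\theta)=V_{\underline R}(d_\theta)$ and lies in $[1-\varepsilon^{-1},\varepsilon^{-1}]$, an interval of length $K=2\varepsilon^{-1}-1$ (Ishikawa and Tamano, 2026). For a distribution $Q$ on $\Theta$, write $\mu(Q)=\int\mu\,dQ$ and $V^*(d_Q)=\int V^*(d_\theta)\,dQ$.

For $I\subset\{1,\dots,n\}$ let $S_I(\theta)=\sum_{i\in I}\Gamma_\theta(Z_i)$, and let $S$ be the sum over the whole sample. Given a data-independent prior $\Pi_0$ and a bounded measurable function $g$ on $\Theta$, define

$$
F_\eta(g)=\frac K\eta\log\int e^{\eta g/K}\,d\Pi_0,\qquad F_\infty(g)=\sup_\theta g(\theta).
$$

We use the learning rate $\eta=\eta_n=\gamma/\sqrt n$ with $\gamma\in(0,\infty]$, and abbreviate $F=F_{\eta_n}$. At a single sample size this is no restriction.

We treat three learners. Each has a remainder $\rho$, which may depend on an integer $m\le n$ chosen below. Throughout, $H\ge1$ and $C_0$ is a sufficiently large absolute constant.

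| Case | Setting | Remainder $\rho$ |
|---|---|---|
| (G) | $\gamma<\infty$; arbitrary $\Theta$ and $\Pi_0$ | $\eta_n^2$ |
| (F) | $\gamma=\infty$; at most $e^H$ parameters | $(H/m)^{2/3}$ |
| (V) | $\gamma=\infty$; fixed nuisance; countable class of VC dimension at most an integer $H\le n$ | $C_0\{H\log(en/H)/m\}^{2/3}$ |

In case (G), $\hat Q_n\propto e^{\eta S/K}\Pi_0$ is the exact PROWL posterior. In cases (F) and (V), $\hat Q_n$ is the point mass at a maximizer of $S$, with ties broken in a fixed order. The deployed deterministic rule is a draw $\hat\theta_n\sim\hat Q_n$, and the *learning curve* is $v_n=\mathbb E\,\mu(\hat\theta_n)$.

The optimization gap of a distribution $Q$ is

$$
\operatorname{gap}(Q)=
\begin{cases}
(K/\eta)\operatorname{KL}(Q\|\hat Q_n),&\eta<\infty,\\
\max_\theta S(\theta)-\int S\,dQ,&\eta=\infty.
\end{cases}
$$

## 3 Proposed Method

We first define the reversal statistic and prove that it gives a valid certificate. We then bound its slack, show that this bound is optimal, and use it to select the learning rate.

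### 3.1 The Reversal Statistic

Let $\mathcal I$ be a nonempty family of $m$-element subsets of $\{1,\dots,n\}$, chosen independently of the data. One subset is enough. Define

$$
\hat T=\frac1{2m}\Bigl\{F(S)-\frac1{|\mathcal I|}\sum_{I\in\mathcal I}F(S-2S_I)\Bigr\}.
\tag{1}
$$

In the weighted classification form of the problem, $F(S-2S_I)$ is obtained by refitting after flipping the pseudo-labels of the patients in $I$.

The reason for this definition is that $S-2S_I$ has the same mean and covariance as the unobservable process $S-2m\mu$. Reversal therefore weakens the signal while preserving the noise. The resulting drop in the optimum measures the true value of the rules that attain it.

### 3.2 Finite-Sample Certification

**Theorem 1 (Reversal certificate).** In each of the three cases, for $\delta\in(0,1)$, with probability at least $1-\delta$ and simultaneously for all $Q$,

$$
V^*(d_Q)\ge\mu(Q)\ge\hat T-K\Bigl\{\sqrt{\frac{\log(1/\delta)}{2m}}+\rho\Bigr\}-\frac{\operatorname{gap}(Q)}{2m}.
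$$

The proof is in Appendix B.1. The square-root term is Hoeffding's width for a test set of $m$ patients, although no patient is withheld from training. The divergence is measured from the fitted posterior, so it vanishes at $Q=\hat Q_n$.

Put $L=\log(2/\delta)$ and, with $1/\infty=0$,

$$
\operatorname{LCB}_n=\hat T-K\Bigl\{\sqrt{\frac L{2m}}+\frac{L}{2m\eta}+\rho\Bigr\}.
$$

**Corollary 2 (Deterministic deployment).** With probability at least $1-\delta$ over the sample and the draw,

$$
V^*(d_{\hat\theta_n})\ge\mu(\hat\theta_n)\ge\operatorname{LCB}_n.
$$

The proof, in Appendix B.2, uses the disintegration argument of Catoni (2007). By Theorem 1, $\operatorname{LCB}_n$ is also valid for the randomized policy $\hat Q_n$.

### 3.3 Exactness of the Bias Correction

**Theorem 3 (Learning-curve sandwich).** In each of the three cases, if $m\le n/8$, then

$$
v_{n-4m}-14K\rho\le\mathbb E\hat T\le v_n+K\rho
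\tag{2}
$$

and

$$
\mathbb E\bigl|\hat T-\mu(\hat\theta_n)\bigr|\le v_n-v_{n-4m}+K\Bigl\{\frac1{\sqrt m}+\frac1{m\eta}+16\rho\Bigr\}.
\tag{3}
$$

The proof is in Appendix B.3. Apart from the second-order remainder, the bias of $\hat T$ is at most what the learner gains from its last $4m$ patients.

These gains telescope, so they cannot be large at many sample sizes. Define the slack and the largest regret on a window by

$$
\mathcal S_n=\mathbb E\bigl(\mu(\hat\theta_n)-\operatorname{LCB}_n\bigr)_+,\qquad
r_N=\max_{N/2\le n\le N}\bigl(\sup_\theta\mu(\theta)-v_n\bigr).
$$

Let $\bar\rho$ be the largest value of $\rho$ over $N<n\le2N$.

**Theorem 4 (Slack of the certificate).** For every distribution and every $m\le N/8$,

$$
\frac1N\sum_{n=N+1}^{2N}\mathcal S_n\le\frac{4m}N\,r_N+CK\Bigl\{\sqrt{\frac Lm}+\frac{L\sqrt N}{m\gamma}+\bar\rho\Bigr\}.
\tag{4}
$$

Now consider case (F), case (V), or case (G) with $\gamma=\sqrt H$ and a uniform prior on at most $e^H$ parameters.

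(i) If $L\le H\le N$, $N\ge16$ and $m=\lceil N(L/H)^{1/3}/16\rceil$, then

$$
\frac1N\sum_{n=N+1}^{2N}\mathcal S_n\le CK\Bigl\{\frac{H^{1/6}L^{1/3}}{\sqrt N}+\bar\rho\Bigr\}.
$$

Here $\bar\rho\le H/N$ in case (G), and $\bar\rho\le CH^{8/9}N^{-2/3}\log^{2/3}(eN/H)$ otherwise.

(ii) If $\delta$ is fixed, $H\to\infty$ and $H/N\to0$, then a choice of $m$ depending only on $(H,N)$ makes the average slack $o(K\sqrt{H/N})$, uniformly over classes and distributions.

The same bounds hold with $\mu(\hat Q_n)$ in place of $\mu(\hat\theta_n)$.

The proof is in Appendix B.4. Part (ii) says that, at most sample sizes, the over-correction is a vanishing fraction of the usual penalty. No margin, stability or smoothness condition is needed.

### 3.4 Optimality

Let the target be either $\mu(\hat\theta_n)$ or $\mu(\hat Q_n)$. A *valid certificate* is a statistic that is at most the target with probability at least $1-\delta$ under every distribution. It may use the sample, the drawn rule and independent randomness in any way.

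**Theorem 5 (Lower bounds).** There are absolute constants $c,\delta_0>0$ such that the following holds. Let $\delta\le\delta_0$, $\log(1/\delta)\le cH$ and $\gamma\in[\sqrt H,\infty]$. Consider a balanced randomized trial with $U=0$ and a uniform prior. For each statement below there is a class of at most $e^H$ rules for which it holds whenever $N\ge N_0(H,\delta,\gamma)$.

(i) For all valid certificates $\mathcal L_{N+1},\dots,\mathcal L_{2N}$, some distribution satisfies

$$
\frac1N\sum_{n=N+1}^{2N}\mathbb P\Bigl(\text{target}-\mathcal L_n\ge c\,\frac{H^{1/6}\log^{1/3}(1/\delta)}{\sqrt N}\Bigr)\ge\frac34.
$$

(ii) For every valid certificate $\mathcal L_N$, some distribution satisfies

$$
\mathbb P\bigl(\text{target}-\mathcal L_N\ge c\sqrt{H/N}\bigr)\ge\frac34.
$$

The proof is in Appendix B.5. In this regime, Theorems 4 and 5 identify the minimax average slack, up to constants, as $H^{1/6}\log^{1/3}(1/\delta)/\sqrt N$. This includes case (V), because $e^H$ rules have VC dimension at most $2H$. In particular, the oracle width $N^{-1/2}$ is unattainable, and part (ii) shows that the average in Theorem 4 cannot be replaced by a maximum.

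### 3.5 Learning-Rate Selection

Let $\mathcal T$ be a fixed finite grid of values of $\gamma$, and let $\hat\gamma$ maximize $\hat T_\gamma-K\rho_\gamma$.

**Corollary 6 (Selection against the true value).** Theorem 1 holds for $\hat\gamma$ with $\delta/|\mathcal T|$ inside the logarithm. If $m\le n/8$, then also

$$
\mathbb E\,\mu(\hat Q_{n,\hat\gamma})\ge\max_{\gamma\in\mathcal T}\{v_{n-4m}(\gamma)-15K\rho_\gamma\}-K\sqrt{\frac{\log|\mathcal T|}{2m}}.
$$

The proof is in Appendix B.6. The selected learning rate competes with the best true value on the grid, whereas tuning a penalty-based bound competes with the best value of that bound.

## 4 Discussion

The winner's curse of a full-sample policy learner can be removed to first order while keeping finite-sample validity. What remains grows as the sixth root of the complexity, and this is unavoidable. In cases (G) and (F), the upper bounds use only that the scores are bounded and i.i.d. They therefore apply to Gibbs posteriors and empirical risk minimization with any bounded loss.

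The results concern the rule fitted to all the data. A test set of size $m$ gives a numerically comparable bound for a different rule, fitted to $n-m$ patients, and Theorem 5 makes no claim about other learners. Our lower bound takes $N$ large relative to $H$, and we do not know whether the remainder $\rho$ is optimal.

Computing $\hat T$ exactly requires solving the reversed problem. An upper bound on $F(S-2S_I)$, for example from a relaxation, preserves validity but may lose tightness. Estimated propensities and nonlinear value functionals are not covered.

## Appendix A: Additional Theory

Replacing $\Gamma$ by $(\Gamma-1+\varepsilon^{-1})/K$ and $K$ by $1$ leaves the learners unchanged, and applies the same affine map to $\hat T$ and $\mu$. Except in Appendix B.5, we therefore assume $\Gamma\in[0,1]$ and $K=1$. Write $\xi_i(\theta)=\Gamma_\theta(Z_i)-\mu(\theta)$, so that $|\xi_i|\le1$.

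The functional $F$ is convex and $1$-Lipschitz in the supremum norm. It also satisfies

$$
F(S+g)\ge F(S)+\int g\,dQ-\operatorname{gap}(Q).
\tag{5}
$$

For finite $\eta$ this is the Donsker–Varadhan inequality relative to $\hat Q_n$. For $\eta=\infty$ it is immediate.

### A.1 Reflection and Rescaling

**Lemma 7 (Comparison of noise terms).** In each of the three cases, the following hold for every deterministic bounded measurable $g$.

(i)
$$
\Bigl|\mathbb EF\Bigl(g+\sum_{i\le m}\xi_i\Bigr)-\mathbb EF\Bigl(g-\sum_{i\le m}\xi_i\Bigr)\Bigr|\le2m\rho.
$$

(ii) If $k=n-4m\ge n/2$, then
$$
\Bigl|\mathbb EF\Bigl(g+\sum_{i\le n}\xi_i\Bigr)-\mathbb EF\Bigl(g+\sqrt{n/k}\sum_{i\le k}\xi_i\Bigr)\Bigr|\le13m\rho.
$$

The proof is in Appendix B.7. The error in (ii) is proportional to $m$, although all $n$ weights change.

Define

$$
D=F(S-2m\mu)-\frac1{|\mathcal I|}\sum_{I\in\mathcal I}F(S-2S_I).
$$

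**Lemma 8 (Exponential moment).** For every $t\ge0$, $\ \mathbb E\exp\{t(D-2m\rho)\}\le\exp(mt^2/2)$.

The proof is in Appendix B.8. Each term of $D$ may fluctuate on the scale $\sqrt n$, but the upper tail of their difference is on the scale $\sqrt m$.

### A.2 Gaussian Extremes

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. We use the elementary inequalities

$$
\bar\Phi(t)\ge\frac{\phi(t)}{2t}\quad(t\ge1),\qquad
\bar\Phi(t-u)\ge e^{tu-u^2/2}\,\bar\Phi(t)\quad(u\ge0).
\tag{6}
$$

The *soft maximum* of numbers $y_j$ is $\lambda^{-1}\log\sum_je^{\lambda y_j}$, read as the maximum when $\lambda=\infty$.

**Lemma 9 (Soft maximum of a Gaussian group).** Let $t\ge1$ and $\lambda\ge2t$. Retain each of $M$ independent standard normals independently with probability $p$, where $Mp\,\bar\Phi(t)\in[1,2]$. The soft maximum $\Sigma$ of the retained variables satisfies

$$
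\mathbb P(\Sigma>t+u)\le8e^{-tu}\quad(u\ge0),\qquad
\mathbb P(\Sigma<t-u)\le\exp(-e^{tu/2})\quad(0\le u\le t).
$$

The proof is in Appendix B.9.

## Appendix B: Proofs

### B.1 Proof of Theorem 1

Take $g=-2m\mu$ in (5) and use (1). For every $Q$,

$$
\hat T-\mu(Q)\le\frac{D+\operatorname{gap}(Q)}{2m}.
\tag{7}
$$

By Lemma 8 and Chernoff's bound, $D\le2m\rho+\sqrt{2m\log(1/\delta)}$ with probability at least $1-\delta$. This event does not depend on $Q$. Finally, $V^*(d_Q)\ge\mu(Q)$ by Assumption 2. ∎

### B.2 Proof of Corollary 2

For $\eta=\infty$, apply Theorem 1 to $\hat Q_n$. For finite $\eta$, the definitions give

$$
\int e^{2m\eta(\hat T-\mu)}\,d\hat Q_n=e^{\eta D}.
$$

Hence

$$
\hat T-\mu(\hat\theta_n)=\frac D{2m}+\frac\Xi{2m\eta},\qquad\text{where }\mathbb Ee^{\Xi}=1.
\tag{8}
$$

Each of the events $\Xi>L$ and $D>2m\rho+\sqrt{2mL}$ has probability at most $\delta/2$. ∎

### B.3 Proof of Theorem 3

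Lemma 7(i), applied conditionally as in Appendix B.8, gives $|\mathbb ED|\le2m\rho$. Taking expectations in (7) with $Q=\hat Q_n$ proves the upper bound in (2).

For the lower bound, put $k=n-4m$ and

$$
\psi(t)=\mathbb EF\Bigl(t\mu+\sqrt{n/k}\sum_{i\le k}\xi_i\Bigr).
$$

This function is convex. At $t=\sqrt{nk}$, the argument of $F$ is $\sqrt{n/k}\,S_{\{1,\dots,k\}}$. Since $\eta_n\sqrt{n/k}=\eta_k$, the associated posterior or maximizer is $\hat Q_k$. The inequality behind (5) then shows that $v_k$ is a subgradient of $\psi$ at $\sqrt{nk}$. As $\sqrt{nk}\le n-2m$,

$$
\psi(n)-\psi(n-2m)\ge2m\,v_k.
$$

Applying Lemma 7(ii) with $g=n\mu$ and with $g=(n-2m)\mu$, we obtain

$$
\begin{aligned}
2m\,\mathbb E\hat T&=\mathbb EF(S)-\mathbb EF(S-2m\mu)+\mathbb ED\\
&\ge\psi(n)-\psi(n-2m)-28m\rho.
\end{aligned}
$$

This proves (2).

Let $e_n=\hat T-\mu(\hat\theta_n)$. The inequality $x_+\le e^{x-1}$ and Lemma 8 with $t=m^{-1/2}$ give $\mathbb E(D-2m\rho)_+\le\sqrt m$. Likewise $\mathbb E\,\Xi_+\le1$. By (8), or by (7) when $\eta=\infty$,

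$$
\mathbb E(e_n)_+\le\rho+\frac1{2\sqrt m}+\frac1{2m\eta}.
$$

Now (3) follows from (2) and $\mathbb E|e_n|=2\mathbb E(e_n)_+-\mathbb Ee_n$. ∎

### B.4 Proof of Theorem 4

By (3) and $L\ge\log2$,

$$
\mathcal S_n\le v_n-v_{n-4m}+C\Bigl\{\sqrt{\frac Lm}+\frac L{m\eta_n}+\rho\Bigr\}.
$$

The first terms telescope:

$$
\sum_{n=N+1}^{2N}(v_n-v_{n-4m})=\sum_{n=2N-4m+1}^{2N}v_n-\sum_{n=N-4m+1}^{N}v_n\le4m\,r_N.
$$

This proves (4).

For a finite class with uniform prior, $\int S\,d\hat Q_n\ge F(S)\ge\max S-H/\eta$. Hoeffding's lemma gives $\mathbb E\max_\theta\sum_i\xi_i\le\sqrt{nH/2}$. Therefore

$$
\sup\mu-v_n\le\frac{H/\gamma+\sqrt{H/2}}{\sqrt n}.
$$

In case (V), the maximal inequality for VC classes states that $\mathbb E\sup_\theta|\sum_i\xi_i|\le C\sqrt{nH}$ (see Kitagawa and Tetenov, 2018). In all three settings, then, $r_N\le C\sqrt{H/N}$.

For (i), the stated $m$ is at most $N/8$. Both $mr_N/N$ and $\sqrt{L/m}$ are at most $CH^{1/6}L^{1/3}/\sqrt N$. The term $L\sqrt N/(m\gamma)$ is at most $CL^{2/3}H^{-1/6}/\sqrt N$, which obeys the same bound because $L\le H$. The bounds on $\bar\rho$ follow by substitution.

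For (ii), take $m=\lfloor uN\rfloor$ with $u\le1/8$. After division by $\sqrt{H/N}$, the right side of (4) is at most

$$
C\Bigl\{u+\sqrt{\frac L{uH}}+\frac L{uH}+u^{-2/3}\Bigl(\frac HN\Bigr)^{1/6}\log^{2/3}\frac{eN}H\Bigr\}.
$$

This tends to zero if $u\to0$ slowly enough. The statements for $\mu(\hat Q_n)$ follow by Jensen's inequality over the draw. ∎

### B.5 Proof of Theorem 5

We build blocks of rules such that, at every sample size, the learner selects a good rule that it cannot yet distinguish reliably from a bad one.

**Step 1: the model.** Put

$$
\ell=\frac{\log(1/\delta)}{18},\quad B=\frac{\sqrt H}{36},\quad\Delta=(B\ell)^{1/3},\quad s=\frac\Delta B,\quad\omega=\Delta s.
$$

Then $\Delta^2s=\Delta\omega=\ell$ and $\omega=Bs^2$. By the choice of $\delta_0$ and $c$, we may assume that $\ell$ exceeds any given absolute constant and that $s\le s_0=10^{-4}$.

Index the blocks by $b\in s\mathbb Z\cap[1/2,3/2]$. Each block contains two kinds of markers, and each marker $j$ has a strength $h_j$.

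- There are $\lceil1/\bar\Phi(w_b)\rceil$ *anchors*, where $w_b=B(2-b^2/2)$. Each has strength $Bb$.
- There are $\lceil1/\bar\Phi(3\Delta)\rceil$ *candidates*. Candidate $j$ has strength $\Delta\zeta_j$, where $\zeta_j\in\{0,1\}$. It is *active* if $\zeta_j=1$.

A patient belongs to one of two equally likely strata, has an independent fair sign $Y$, and receives an independent fair treatment $A$. The rewards are $R=R^*=\mathbf 1\{A=Y\}$, so $Y=A(2R-1)$ is observed. Anchors are recorded in the first stratum and candidates in the second. A recorded marker equals $x_j=Y\sigma_j$, where the $\sigma_j$ are independent signs with means $h_j\sqrt{2/N}$. Unrecorded markers equal zero.

For each anchor $i$ and candidate $j$ in the same block, include the rule $d_{ij}(x)=x_i+x_j\in\{-1,1\}$. With $\nu\equiv1/2$ we have $K=3$ and

$$
\Gamma_{ij}=\frac{1+AY+d_{ij}(X)Y}2,\qquad\mu(i,j)=\frac12+\frac{h_i+h_j}{\sqrt{8N}}.
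\tag{9}
$$

By (6), $\lceil1/\bar\Phi(t)\rceil\le e^{t^2}$ for $t\ge3$. There are at most $2/s\le e^{\Delta^2}$ blocks, hence at most $e^{10\Delta^2}$ candidates and at most $e^{10\Delta^2+4B^2}\le e^H$ rules.

Make the distribution random by drawing the $\zeta_j$ independently, with success probability

$$
p_b=\frac{\bar\Phi(3\Delta)}{\bar\Phi((3-b)\Delta)}
$$

in block $b$. Let $W_j=\sqrt{2/n}\sum_{k\le n}x_{kj}Y_k$. By (9),

$$
\hat Q_n(i,j)\propto e^{\lambda(W_i+W_j)},\qquad\lambda=\frac{\gamma}{6\sqrt2}\ge4B,
$$

with the usual reading when $\lambda=\infty$. Let $q_j$ be the mass that $\hat Q_n$ gives to candidate $j$. The likelihood factorizes over markers, so the conditional log-odds of $\zeta_j=1$ given the data are

$$
\Lambda_j=\log\frac{p_b}{1-p_b}+\sum_{k\le n}\log\bigl(1+\Delta\sqrt{2/N}\,x_{kj}Y_k\bigr).
$$

Let $N\to\infty$ with $\sqrt{n/N}\to a\in[1,\sqrt2]$. For each $\zeta$, the central limit theorem and a second-order expansion of the logarithm show that $(W,\Lambda)$ converges in law to

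$$
W_j=ah_j+G_j,\qquad\Lambda_j=\log\frac{p_b}{1-p_b}+a\Delta W_j-\frac{a^2\Delta^2}2,
\tag{10}
$$

where the $G_j$ are independent standard normals. Steps 2 and 3 concern this limit.

**Step 2: the learner selects an active candidate in a nearby block.** Put $z_b=(a-b)/s$ and $c_a=B(2+a^2/2)$. Apply Lemma 9 to three groups in each block.

| Group | Threshold $t$ | Center for the soft maximum of $W$ |
|---|---|---|
| Anchors | $w_b$ | $c_a-\omega z_b^2/2$ |
| Active candidates | $(3-b)\Delta$ | $3\Delta+\omega z_b$ |
| Inactive candidates | $3\Delta$ | $3\Delta$ |

For the inactive candidates we need only the upper bound, which follows by including the noise variables of all candidates in the block. Every threshold lies in $[\Delta,2B]$, so the lemma applies.

Choose a block $b^*$ with $z_{b^*}\in[1/2,3/2]$. Let $\mathcal G$ be the event that both of the following hold:

- In every block, each soft maximum is at most its center plus $\omega(1+z_b^2)/32$.
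- In block $b^*$, the anchor and active soft maxima are at least their centers minus $\omega/32$.

The $z_b$ lie on a translate of $\mathbb Z$. Thus, for large $\ell$,

$$
\mathbb P(\mathcal G^c)\le24\sum_be^{-\ell(1+z_b^2)/32}+2\exp(-e^{\ell/64})\le0.05.
$$

Within a block, the soft maximum of $W_i+W_j$ is the sum of the anchor and candidate soft maxima. Since $z-z^2/2\ge3/8$ on $[1/2,3/2]$, on $\mathcal G$ the soft maximum over all rules is at least $c_a+3\Delta+5\omega/16$.

Call a rule *bad* if its candidate is inactive or its block has $|z_b|>3$. The bad rules of a block form at most two groups. On $\mathcal G$, each has soft maximum at most

$$
c_a+3\Delta+\omega\Bigl(\frac1{16}-\frac{z_b^2}{10}\Bigr),
$$

where for active candidates we used $z\le z^2/3$ when $|z|>3$. Since $\lambda\omega\ge\ell$, the total mass of bad rules is at most

$$
2\sum_be^{-\ell(1/4+z_b^2/10)}\le\frac12.
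\tag{11}
$$

**Step 3: one candidate dominates, and its odds are bounded.** For finite $\lambda$ we have $\partial q_j/\partial G_j=\lambda q_j(1-q_j)$. Gaussian integration by parts, with sums and maxima over candidates, gives

$$
\lambda\,\mathbb E\Bigl(1-\sum_jq_j^2\Bigr)=\mathbb E\sum_jq_jG_j\le\mathbb E\max_jG_j\le5\Delta.
$$

Since $\sum_jq_j^2\le\max_jq_j$ and $\lambda\ge4\Delta/s_0$, Markov's inequality yields $\mathbb P(\max_jq_j\le0.99)\le125s_0<0.05$. For $\lambda=\infty$ this probability is zero.

With probability at least $0.9$, therefore, $\mathcal G$ holds and some candidate $J$ has $q_J>0.99$. By (11), $J$ is active and its block has $|z_b|\le3$. Hence $W_J\le3\Delta+4\omega$. By (6), $p_b\le\exp\{-\Delta^2(3b-b^2/2)\}\le1/2$. Substituting into (10),

$$
\Lambda_J\le\log2+\Delta^2(a-b)\Bigl(3-\frac{a+b}2\Bigr)+4a\ell\le\log2+15\ell<16\ell.
$$

**Step 4: validity forces slack.** For each $\zeta$, the event that some active $J$ has $q_J>0.99$ and $\Lambda_J<16\ell$ is open in $(W,\Lambda)$. When $\lambda=\infty$, we first remove the null set of ties. By the portmanteau theorem and compactness of $[1,\sqrt2]$, this event has probability at least $0.8$ for all large $N$ and all $n\in[N,2N]$.

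Let $\tilde q=q$ if the target is $\mu(\hat Q_n)$. Otherwise let $\tilde q$ be the point mass at the drawn candidate. By (9),

$$
\text{target}=V_0+\Delta'\sum_j\tilde q_j\zeta_j,\qquad\Delta'=\frac\Delta{\sqrt{8N}},
$$

where $V_0$ is observable. Let $\mathcal E$ be the observable event that some $J$ has $\tilde q_J>0.99$ and $\Lambda_J<16\ell$. For either target, $\mathbb P(\mathcal E,\zeta_J=1)\ge0.79$.

Let $\mathcal A=\{\mathcal L_n>V_0+0.01\Delta'\}$. The certificate fails on $\mathcal E\cap\mathcal A\cap\{\zeta_J=0\}$. Given the data, the draw and any auxiliary randomness are independent of $\zeta$. On $\mathcal E$, the conditional probability of $\zeta_J=0$ is therefore at least $(1+e^{16\ell})^{-1}\ge e^{-17\ell}$. Validity for each $\zeta$ implies

$$
\mathbb P(\mathcal E\cap\mathcal A)\le\delta e^{17\ell}=e^{-\ell}\le0.04.
$$

So $\mathcal E\cap\mathcal A^c\cap\{\zeta_J=1\}$ has probability at least $3/4$, and on this event the slack is at least $0.98\Delta'$. Average over $n$ and fix a value of $\zeta$ that attains at least the average. This proves (i).

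For (ii), take $n=N$, $\Delta=s_0\sqrt H/36$, $s=\ell/\Delta^2$ and $\omega=\Delta s$. Decreasing $c$ if necessary, $s\le s_0$. Use the single block $b=1-s$, with one anchor of strength zero. The anchor is common to all rules and cancels from every comparison. We have $z_b=1$, $\Delta^2s=\ell$ and $\lambda\ge4\Delta/s_0$, so Steps 2–4 apply with the anchor group omitted. They give slack at least $0.98\Delta'\ge c\sqrt{H/N}$. ∎

### B.6 Proof of Corollary 6

The first claim is a union bound. By (7) and Lemma 8,

$$
\mathbb E\max_\gamma\{\hat T_\gamma-\rho_\gamma-\mu(\hat Q_{n,\gamma})\}
\le\frac1{2m}\,\mathbb E\max_\gamma(D_\gamma-2m\rho_\gamma)
\le\sqrt{\frac{\log|\mathcal T|}{2m}}.
$$

Combine this with the definition of $\hat\gamma$ and the lower bound in (2). ∎

### B.7 Proof of Lemma 7

**Finite learning rate.** Let $\eta<\infty$ be arbitrary, and write $Q_g\propto e^{\eta g}\Pi_0$. For a function $\xi$ with $|\xi|\le1$, put $\varphi(t)=F_\eta(g+t\xi)$. Its first three derivatives are the mean, $\eta$ times the variance, and $\eta^2$ times the third central moment of $\xi$ under $Q_{g+t\xi}$. Thus $|\varphi'''|\le2\eta^2$, and

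$$
|\varphi(1)-\varphi(-1)-2\varphi'(0)|\le\tfrac23\eta^2.
$$

If $\xi=\xi_i$ is independent of $g$, then $\mathbb E\varphi'(0)=0$. Reversing the $m$ signs one at a time bounds the left side of (i) by $\frac23m\eta^2$.

For (ii), let $\mathcal V(g)=\mathbb E'\operatorname{Var}_{Q_g}(\xi')$, where the expectation is over a fresh centered score $\xi'$. The derivative of $\operatorname{Var}_{Q_{g+t\xi}}(\xi')$ in $t$ is $\eta$ times a mixed third central moment, which is at most $2$ in absolute value. Therefore

$$
|\mathcal V(g+t\xi)-\mathcal V(g)|\le2\eta|t|.
\tag{12}
$$

For nonnegative weights $w$, put $g_w=g+\sum_{i\le n}w_i\xi_i$ and $\Psi(w)=\mathbb EF_\eta(g_w)$. Expand $\partial_i\Psi$ around $w_i=0$, conditionally on the other observations. The constant term has mean zero, so

$$
\bigl|\partial_i\Psi(w)-\eta w_i\,\mathbb E\mathcal V(g_w-w_i\xi_i)\bigr|\le\eta^2w_i^2.
$$

Together with (12), this gives

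$$
\bigl|\partial_i\Psi(w)-\eta w_i\,\mathbb E\mathcal V(g_w)\bigr|\le3\eta^2w_i^2.
\tag{13}
$$

For $t\in[0,1]$, follow the path $w_i(t)=\sqrt{(n-4mt^2)/k}$ for $i\le k$ and $w_i(t)=t$ for $i>k$. Its endpoints are the two weight vectors in (ii). Along the path $\sum_iw_i^2=n$, so the main terms in (13) cancel in $d\Psi/dt$. Each coordinate is monotone. With $u=4m/n\le1/2$, we obtain

$$
\begin{aligned}
|\Psi(w(1))-\Psi(w(0))|&\le\eta^2\sum_i|w_i(1)^3-w_i(0)^3|\\
&=\eta^2n\{(1-u)^{-1/2}-1+2u\}\le12m\eta^2.
\end{aligned}
$$

This proves case (G).

**Case (F).** For the uniform prior, $0\le F_\infty-F_\eta\le H/\eta$. The two differences are thus at most $\frac23m\eta^2+H/\eta$ and $12m\eta^2+H/\eta$. Take $\eta=(H/m)^{1/3}$.

**Case (V).** Put $H'=H\log(en/H)$. If $H'>m$, the Lipschitz property bounds the two differences by $2m$ and $6m$, which suffices. Assume $H'\le m$.

By Haussler (1995), every $u$-separated family of rules, in the distance $\mathbb P\{d(X)\ne d'(X)\}$, has size at most $e(H+1)(2e/u)^H$. A maximal such family with $u=H/n$ is a net of log-cardinality at most $CH'$. Assign to each $\theta$ a net point $\theta^\circ$ within distance $H/n$, and let $N_\theta$ count the observations on which the two rules disagree.

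The disagreement sets have shatter coefficient at most $\mathsf S=(2en/H)^{2H}$ on $2n$ points. By the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1), with probability at least $1-e^{-t}$, all $\theta$ satisfy

$$
N_\theta\le\mathbb EN_\theta+2\sqrt{N_\theta\{\log(4\mathsf S)+t\}}.
$$

This implies $N_\theta\le2H+4\{\log(4\mathsf S)+t\}$, and hence $\mathbb E\sup_\theta N_\theta\le CH'$.

Since the nuisance is fixed, $\sum_i|\xi_i(\theta)-\xi_i(\theta^\circ)|\le N_\theta+H$. All weights in the lemma are at most $\sqrt2$ in absolute value. Replacing $\xi_i(\theta)$ by $\xi_i(\theta^\circ)$ therefore changes each expectation by at most $CH'$. After this replacement, each supremum is a maximum over the net, with $g$ replaced by its supremum on each cell. Case (F) bounds both differences by

$$
C\{m^{1/3}H'^{2/3}+H'\}\le2Cm\,(H'/m)^{2/3},
$$

as required. ∎

### B.8 Proof of Lemma 8

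Fix $I$ and condition on the observations outside it. Put $g=S_{I^c}-m\mu$. Then

$$
D_I:=F(S-2m\mu)-F(S-2S_I)=F\Bigl(g+\sum_{i\in I}\xi_i\Bigr)-F\Bigl(g-\sum_{i\in I}\xi_i\Bigr).
$$

By Lemma 7(i), the conditional mean of $D_I$ is at most $2m\rho$ in absolute value. Changing one observation in $I$ changes $D_I$ by at most $2$.

A function of independent variables with bounded differences $c_i$ has centered log-moment generating function at most $t^2\sum_ic_i^2/8$ (McDiarmid, 1989). Hence $\mathbb Ee^{t(D_I-2m\rho)}\le e^{mt^2/2}$. Since $D$ is the average of the $D_I$, Jensen's inequality completes the proof. ∎

### B.9 Proof of Lemma 9

The soft maximum is nonincreasing in $\lambda$, so for the upper tail we may take $\lambda=2t$. For nonnegative $y_j$, $\mathbb P(\sum_jy_j>1)\le\sum_j\mathbb E\min(1,y_j)$. Also $\phi(z)\le\phi(t)e^{-t(z-t)}$ for all $z$. With (6), these give

$$
\begin{aligned}
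\mathbb P(\Sigma>t+u)&\le Mp\,\phi(t)e^{-tu}\int_{\mathbb R}\min(1,e^{2ty})\,e^{-ty}\,dy\\
&=\frac{2Mp\,\phi(t)}t\,e^{-tu}\le8e^{-tu}.
\end{aligned}
$$

If $\Sigma<t-u$, then no retained variable exceeds $t-u$. This has probability at most $\exp\{-Mp\,\bar\Phi(t-u)\}$, which by (6) is at most $\exp(-e^{tu/2})$ for $0\le u\le t$. ∎
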